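# Coefficient conditions for Halpern type algorithms do not depend on the curvature bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a Halpern type algorithm whose steps are formed from nonexpansive mappings and resolvents of convex functions by compositions and convex combinations, and whose anchor coefficients tend to zero with divergent sum. We prove that it always converges to the nearest common solution on complete CAT(0) spaces if and only if it always does so, with the same parameters, on complete CAT(1) spaces. On the latter, the anchor and the initial point must lie at distance less than π/2 from that solution. The class of convergent algorithms is also the same for CAT(−1) spaces, for the canonical and the 1-convex combination, and for the usual spherical resolvents. Under the same distance conditions, convergence on all Hilbert spaces implies convergence on the Hilbert sphere.

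2020 *Mathematics subject classification.* 47H09, 47J26, 52A41, 53C23

*Key words and phrases.* Geodesic space, Halpern type iteration, coefficient condition, resolvent, metric cone.

## 1 Introduction

Halpern's method [8] approximates the solution nearest to an anchor point $u$ by iterating $x_{n+1}=\alpha_nu\oplus(1-\alpha_n)U_nx_n$. Its convergence theorems have usually been proved separately for Hilbert spaces, CAT(0) spaces and CAT(1) spaces. For one nonexpansive mapping, these steps are due to Wittmann [18], Saejung [16] and Piątek [15]; see also [14].

The last step has required extra hypotheses. With $p$ denoting the nearest solution, Kimura and Satô [13] and Ezawa and Kimura [7] assume that the diameter is less than $\pi/2$, or that $d(u,p)<\pi/4$ and $d(u,p)+d(x_1,p)<\pi/2$, or that $\sum_n\alpha_n^2=\infty$. The third condition also occurs in convex minimisation. A CAT(1) space is called admissible if all its distances are less than $\pi/2$.

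**Theorem 1.1** (Kimura–Kohsaka [11])**.** *Suppose that a proper lower semicontinuous convex function $f$ on an admissible complete* CAT(1) *space attains its minimum, and let $R_{\lambda f}$ be its resolvent with the perturbation $\tan d\sin d$. If $\inf_n\lambda_n>0$, $\alpha_n\in\,]0,1[$, $\alpha_n\to0$ and $\sum_n\alpha_n^2=\infty$, then every sequence with $x_{n+1}=\alpha_nu\oplus(1-\alpha_n)R_{\lambda_nf}x_n$ converges to the minimiser nearest to $u$.*

On CAT(0) spaces, $\sum_n\alpha_n=\infty$ is enough [10]. Sudo [17] narrowed this gap by using the 1-convex combination of Kimura and Sasaki [12] and choosing $\alpha_n$ from an interval which depends on the current iterate. The case of the canonical convex combination was left open. The underlying question is whether positive curvature, or the choice of convex combination, changes the set of coefficients for which a Halpern type algorithm converges.

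We show that neither does. Theorem 4.2 covers every algorithm with $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$ whose operators $U_n$ are built from nonexpansive mappings and resolvents of convex functions by compositions and convex combinations. Such an algorithm converges on all complete CAT(0) spaces exactly when it converges on all complete CAT(1) spaces under the conditions $d(u,p)<\pi/2$ and $d(x_1,p)<\pi/2$. The proof uses only the statement of the CAT(0) theorem, so it applies to every coefficient condition under which that theorem holds. The question in [17] is a special case.

The main difficulty is that resolvents, projections and averages of nonexpansive mappings need not be nonexpansive on a CAT(1) space. We show that each $U_n$ agrees with a nonexpansive mapping of a cone, up to an error bounded by the progress which $U_n$ makes towards $p$. We then compare $\{x_n\}$ with a convergent sequence in the cone whose anchor is far away.

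Espínola and Tingley [6] recently used the Euclidean cone to transfer existence theorems for fixed points, with a loss in the Lipschitz constant. Reductions between two particular iterations on the same space appear in [4].

## 2 Preliminaries

We refer to [1, 3] for CAT($\kappa$) spaces. In a CAT(1) space, points $x,y$ with $l=d(x,y)<\pi$ are joined by a unique geodesic, and convexity of sets and functions refers to these geodesics. A closed ball of radius less than $\pi/2$ is convex, and the distance from its centre is convex on it.

The canonical convex combination $tx\oplus(1-t)y$ is the point of the geodesic at distance $tl$ from $y$. If $l>0$ and the triangle $x,y,z$ has perimeter less than $2\pi$, then

$$\cos d(tx\oplus(1-t)y,z)\ge\frac{\sin tl}{\sin l}\cos d(x,z)+\frac{\sin(1-t)l}{\sin l}\cos d(y,z).\tag{2.1}$$

In a CAT(−1) space, with no restriction on the perimeter,

$$\cosh d(tx\oplus(1-t)y,z)\le\frac{\sinh tl}{\sinh l}\cosh d(x,z)+\frac{\sinh(1-t)l}{\sinh l}\cosh d(y,z).\tag{2.2}$$

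The 1-convex combination [12] is the point of the geodesic which maximises $t\cos d(\cdot,x)+(1-t)\cos d(\cdot,y)$. Explicitly,

$$tx\overset{1}{\oplus}(1-t)y=t'x\oplus(1-t')y,\qquad te^{il}+1-t=Ne^{it'l},\quad N>0,\ t'\in[0,1].\tag{2.3}$$

We write $\boxplus$ for either combination. Put $g(l)=l/\sin l$, with $g(0)=1$, for the canonical one, and $g\equiv1$ for the other. In both cases $g$ is nondecreasing on $[0,\pi[$, $g\ge1$, and $g\le2$ on $[0,\pi/2]$.

**Lemma 2.1.** *For $r\in\,]0,\pi/2[$ there is $K>0$ with the following properties. Let $x,y,z$ be points of a* CAT(1) *space with $l=d(x,y)\le2r$, let $t\in[0,1]$, and put $w=tx\boxplus(1-t)y$.*

(a) *If the triangle $x,y,z$ has perimeter less than $2\pi$, then*
$$\cos d(w,z)\ge\cos d(y,z)+tg(l)\bigl(\cos d(x,z)-\cos l\cos d(y,z)\bigr)-Kt^2.$$

(b) *If $d(x,z)\le r$ and $d(y,z)\le r$, then*
$$\cos d(w,z)\ge t\cos d(x,z)+(1-t)\cos d(y,z)+t(1-t)l^2/K.$$

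(c) $d(w,tx\oplus(1-t)y)\le2t(1-t)l^2$.

*Proof.* We may assume $l>0$. By (2.1) and (2.3), $\cos d(w,z)\ge A\cos d(x,z)+B\cos d(y,z)$, where

$$(A,B)=\Bigl(\frac{\sin tl}{\sin l},\frac{\sin(1-t)l}{\sin l}\Bigr)\quad\text{or}\quad(A,B)=\Bigl(\frac tN,\frac{1-t}N\Bigr).$$

Here $N^2=1-2t(1-t)(1-\cos l)\ge\cos^2r$. In both cases,

$$A=tg(l)+O(t^2),\qquad B=1-tg(l)\cos l+O(t^2)\tag{2.4}$$

uniformly for $l\le2r$, which gives (a).

Moreover, $A\ge t$ and $B\ge1-t$. The number $A+B-1$ equals $2\sin(tl/2)\sin((1-t)l/2)/\cos(l/2)$ or $1/N-1$. Each is at least $2t(1-t)l^2/\pi^2$, and (b) follows.

Finally, the error of linear interpolation gives $|te^{il}+1-t-e^{itl}|\le t(1-t)l^2/2$. The point of the unit circle nearest to $te^{il}+1-t$ is $e^{it'l}$, so $|e^{it'l}-e^{itl}|\le t(1-t)l^2$. This proves (c). □

Let $F$ be a closed convex subset of a complete CAT(1) space with $d(u,F)<\pi/2$. By (b), every sequence in $F$ minimising the distance to $u$ is Cauchy. Hence $u$ has a unique nearest point $P_Fu$ in $F$.

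A *perturbation* is a smooth strictly convex function $\varphi$ on $[0,\pi/2[$ with $\varphi(t)=t^2+O(t^3)$ at $0$. Examples are $\tan t\sin t$ from [9], $-2\log\cos t$, $2(1-\cos t)$ and $t^2$. For $\lambda>0$, the corresponding resolvent is

$$R_{\lambda f}x=\operatorname*{Argmin}_{d(z,x)<\pi/2}\bigl(\lambda f(z)+\varphi(d(z,x))\bigr).\tag{2.5}$$

The variational argument in the next lemma follows [17, Lemma 2.5].

**Lemma 2.2.** *Let $f$ be a lower semicontinuous convex function on a complete* CAT(1) *space with $f\ge0=f(p)$, and let $d(x,p)\le r<\pi/2$. Then $z=R_{\lambda f}x$ exists and is unique, and*

$$\lambda f(z)+d(x,z)^2\le C_0\bigl(\cos d(z,p)-\cos d(x,p)\bigr),$$

*where $C_0$ depends only on $r$ and $\varphi$. Moreover, $d(x,z)\le r$ and $d(z,p)\le d(x,p)$.*

*Proof.* Since $\varphi$ is strictly increasing, points farther than $r$ from $x$ give a larger value in (2.5) than $p$ does. On the closed ball of radius $r$ about $x$, the objective is convex and lower semicontinuous. Take sublevel sets whose levels decrease to the infimum. Their nearest points to $x$ form a Cauchy sequence by Lemma 2.1(b), and its limit is a minimiser. Two minimisers are equidistant from $x$ by strict convexity of $\varphi$. If they were distinct, their midpoint would be nearer to $x$ and would give a smaller value.

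Put $m=d(x,z)\le r$, $l=d(z,p)\le2r$ and $S=\cos l\cos m-\cos d(x,p)$. For $z_t=tp\oplus(1-t)z$ and small $t>0$, minimality and convexity give

$$t\lambda f(z)\le\varphi(d(z_t,x))-\varphi(m).$$

If $m=0$, the right side is $o(t)$, so $f(z)=0$ and we are done. If $m>0$, Lemma 2.1(a) gives $\cos d(z_t,x)\ge\cos m-tS\,l/\sin l-Kt^2$, where $l/\sin l$ means $1$ when $l=0$. Letting $t\searrow0$, we obtain

$$0\le\lambda f(z)\le\frac{\varphi'(m)}{\sin m}\,\frac l{\sin l}\,S.$$

Thus $S\ge0$, so $l\le d(x,p)$, and $\lambda f(z)$ is at most a constant times $S$. To conclude, note that

$$\cos l-\cos d(x,p)=S+(1-\cos m)\cos l\ge S+\frac{2\cos r}{\pi^2}m^2.\qquad\square$$

We now define the algorithms. Fix index sets $I$ and $J$. *Data* on a space $X$ are nonexpansive mappings $T_i\colon X\to X$ for $i\in I$, and proper lower semicontinuous convex functions $f_j\colon X\to\,]-\infty,\infty]$ for $j\in J$, whose *solution set*

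$$F=\bigcap_{i\in I}\operatorname{Fix}T_i\cap\bigcap_{j\in J}\operatorname{Min}f_j$$

is nonempty. This set is closed and convex.

A *term* is a finite formal expression generated by two rules.

- The symbols $\mathrm{Id}$, $T_i$ and $R_{\lambda f_j}$, with $\lambda>0$, are terms.
- If $U,V$ are terms and $t\in[0,1]$, then the composition $UV$ and the average $tU\oplus(1-t)V$ are terms.

A *Halpern type scheme* is a sequence $\{U_n\}$ of terms together with $\{\alpha_n\}\subset[0,1]$ such that $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$. All numerical parameters are thus part of the scheme. The lengths of the terms may be unbounded. Given data and points $u,x_1$, the scheme generates

$$x_{n+1}=\alpha_nu\boxplus(1-\alpha_n)U_nx_n.\tag{2.6}$$

On a complete CAT(0) space we use the *standard interpretation*: all combinations are canonical, and $R_{\lambda f}x$ minimises $\lambda f+d(\cdot,x)^2$. Every term is then nonexpansive and fixes each point of $F$ [1]. The scheme *converges on* the space if $x_n\to P_Fu$ for all data and all $u,x_1$.

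A *spherical interpretation* consists of a perturbation, a choice of $\boxplus$ inside the terms, and a choice of $\boxplus$ in (2.6). In this interpretation, the scheme *converges on* a complete CAT(1) space if $x_n\to P_Fu$ for all data and all $u,x_1$ with

$$d(u,F)<\pi/2,\qquad d(x_1,P_Fu)<\pi/2.\tag{2.7}$$

Assume (2.7) and put $p=P_Fu$. By Lemmas 2.1(b) and 2.2, each term is defined whenever $d(x,p)<\pi/2$ and satisfies $d(Ux,p)\le d(x,p)$. Hence (2.6) is well defined. Restricting to a ball about $p$ and subtracting constants from the functions changes neither $\{x_n\}$ nor $P_Fu$. We may therefore assume that

$$d(x,p)\le r<\pi/2\quad(x\in X),\qquad f_j\ge0=f_j(p)\quad(j\in J).\tag{2.8}$$

## 3 Lifting the operators to a cone

In this section, $X$ is a complete CAT(1) space with data and $p\in F$ satisfying (2.8). We fix a spherical interpretation and write $c(x)=\cos d(x,p)$.

Let $k\in\{-1,0\}$. Put $\operatorname{sn}s=\sinh s$ if $k=-1$, and $\operatorname{sn}s=s$ if $k=0$. The cone $Y=C_kX$ consists of the pairs $[s,x]$ with $s\ge0$ and $x\in X$, where all pairs $[0,x]$ are identified to one apex. The distance from $[s,x]$ to $[t,y]$ is the distance between the points with polar coordinates $(s,0)$ and $(t,d(x,y))$ in the plane of curvature $k$. For $k=-1$, this reads

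$$\cosh d([s,x],[t,y])=\cosh s\cosh t-\sinh s\sinh t\cos d(x,y).\tag{3.1}$$

**Theorem 3.1** (Berestovskii; see [3, I.5.9, I.5.10, II.3.14])**.** *The cone $C_kX$ is a complete* CAT($k$) *space. The cone over a geodesic segment of length less than $\pi$ is a convex subset isometric to a sector of the plane of curvature $k$.*

Define $\hat T_i[s,x]=[s,T_ix]$ and $\hat f_j[s,x]=(\operatorname{sn}s)f_j(x)$, with $\hat f_j=0$ at the apex.

**Lemma 3.2.** *These are data on $Y$, with solution set $\hat F=\{[s,q]\mid s\ge0,\ q\in F\}$.*

*Proof.* The distance in $Y$ is nondecreasing in the angle, so $\hat T_i$ is nonexpansive. Lower semicontinuity of $\hat f_j$ and the formula for $\hat F$ follow from the definitions and $\min f_j=0$. Along rays, $\hat f_j$ is convex because $\operatorname{sn}$ is convex.

Now let $s_1,s_2>0$, $l=d(x,y)>0$ and $L=d([s_1,x],[s_2,y])$. Write

$$t[s_1,x]\oplus(1-t)[s_2,y]=[s,\;t'x\oplus(1-t')y].$$

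The formula for a geodesic in the Euclidean plane, or in the hyperboloid model, gives

$$(\operatorname{sn}s)e^{it'l}=\frac{\operatorname{sn}tL}{\operatorname{sn}L}(\operatorname{sn}s_1)e^{il}+\frac{\operatorname{sn}(1-t)L}{\operatorname{sn}L}\operatorname{sn}s_2.$$

Take imaginary parts. Since $\sin t'l\ge t'\sin l$ and $\operatorname{sn}tL\le t\operatorname{sn}L$, we get $t'\operatorname{sn}s\le t\operatorname{sn}s_1$. By symmetry, $(1-t')\operatorname{sn}s\le(1-t)\operatorname{sn}s_2$. As $f_j$ is nonnegative and convex, $\hat f_j$ is convex. □

Choose $\sigma>0$ with $\operatorname{sn}\sigma=1$ and put $\iota x=[\sigma,x]$. For a term $U$, let $\hat U$ be its standard interpretation on $Y$. It is essential that the constant in the next estimate does not depend on the term.

**Lemma 3.3.** *There is $C>0$, depending only on $r$ and $\varphi$, such that*

$$d(\hat U\iota x,\iota Ux)\le C\bigl(c(Ux)-c(x)\bigr)\tag{3.2}$$

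*for every term $U$ and every $x\in X$. If $X$ is also a* CAT(0) *space, the same holds with $Y=X$, $\iota=\mathrm{Id}$, $\hat T_i=T_i$ and $\hat f_j=f_j$.*

*Proof.* We argue by induction on the term. For $\mathrm{Id}$ and $T_i$, the left side vanishes and the right side is nonnegative.

*Resolvents.* Write $f=f_j$, $z=R_{\lambda f}x$ and $m=d(x,z)$. Let $\hat z$ minimise $\Psi=\lambda\hat f+d(\cdot,\iota x)^2$, and put $D=d(\hat z,\iota z)$. For $y_t=t\hat z\oplus(1-t)\iota z$, the CAT(0) inequality gives

$$\Psi(y_t)\le\Psi(\iota z)-t(1-t)D^2.\tag{3.3}$$

Let $\psi(s,\theta)$ be the squared distance in the model plane between the points with polar coordinates $(s,\theta)$ and $(\sigma,0)$. If $s>0$ and $\theta=d(w,x)<\pi/2$, the minimality of $z$ yields

$$\Psi[s,w]\ge\Theta(s,\theta):=(\operatorname{sn}s)\bigl(\lambda f(z)+\varphi(m)-\varphi(\theta)\bigr)+\psi(s,\theta),$$

with equality at $[s,w]=\iota z$. For small $t$, the point $y_t=[s,w]$ satisfies $|s-\sigma|\le tD$ and $|\theta-m|\le d(w,z)\le2tD$, because $\operatorname{sn}\sigma=1$. Comparing with (3.3) and letting $t\searrow0$, we obtain

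$$D\le|\partial_s\Theta(\sigma,m)|+2|\partial_\theta\Theta(\sigma,m)|.$$

The function $\psi$ is smooth and even in $\theta$, with $\psi(s,0)=(s-\sigma)^2$ and $\psi(\sigma,\theta)=\theta^2+O(\theta^4)$. Hence, for $m\le r$,

$$\partial_s\psi(\sigma,m)=O(m^2),\qquad\partial_\theta\psi(\sigma,m)-\varphi'(m)=O(m^2).$$

Thus $D\le C_1(\lambda f(z)+m^2)$ with $C_1=C_1(r,\varphi)$. By Lemma 2.2, (3.2) holds when $C\ge C_0C_1$. In the case $Y=X$, the same argument applies with $\Theta(\theta)=\lambda f(z)+\varphi(m)-\varphi(\theta)+\theta^2$.

*Compositions.* If (3.2) holds for $U$ and $V$, then nonexpansiveness of $\hat U$ gives

$$d(\hat U\hat V\iota x,\iota UVx)\le d(\hat V\iota x,\iota Vx)+d(\hat U\iota Vx,\iota UVx)\le C\bigl(c(UVx)-c(x)\bigr).$$

*Averages.* There is an absolute constant $C_2$ such that, for $y,z\in X$ and $l=d(y,z)$,

$$d\bigl(t\,\iota y\oplus(1-t)\iota z,\ \iota(ty\boxplus(1-t)z)\bigr)\le C_2t(1-t)l^2.\tag{3.4}$$

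Since $\iota$ is nonexpansive, Lemma 2.1(c) reduces this to the canonical combination. It is then trivial for $Y=X$. For a cone, the two points trace a chord and an arc of the circle of radius $\sigma$ as $t$ varies. In $\mathbb R^2$, or in the hyperboloid model in $\mathbb R^3$, both curves have second derivative $O(l^2)$. They agree at $t=0,1$, so they differ by $O(t(1-t)l^2)$. The ambient and intrinsic distances are comparable on the disc of radius $\sigma$, which proves (3.4).

Suppose that (3.2) holds for $U$ and $V$. Let $W=tU\oplus(1-t)V$ and $l=d(Ux,Vx)$. Convexity of the metric of $Y$ and (3.4) give

$$d(\hat W\iota x,\iota Wx)\le C\bigl(tc(Ux)+(1-t)c(Vx)-c(x)\bigr)+C_2t(1-t)l^2.$$

By Lemma 2.1(b), this is at most $C(c(Wx)-c(x))$ when $C\ge KC_2$. Hence $C=\max\{C_0C_1,KC_2\}$ works for all terms. □

## 4 A transfer theorem for Halpern type algorithms

Consider a sequence (2.6) in a spherical interpretation, with $p=P_Fu$ and (2.8). From now on, $g$ belongs to the combination used in (2.6). Set

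$$z_n=U_nx_n,\quad a=c(u),\quad c_n=c(x_n),\quad c_n'=c(z_n),\quad\delta_n=c_n'-c_n\ge0,$$

$$l_n=d(u,z_n),\qquad E_n=g(l_n)(a-c_n'\cos l_n).$$

Lemma 2.1(a) gives

$$c_{n+1}\ge c_n+\delta_n+\alpha_n(E_n+o(1)).\tag{4.1}$$

The sign of $E_n$ is unknown. The following criterion deals with this by using a second sequence which is asymptotic to $\{c_n\}$.

**Lemma 4.1.** *Suppose that $L\ge0$, $\rho\ge4(L+1)$, and that a real sequence $\{h_n\}$ satisfies $h_n-c_n\to0$ and*

$$h_{n+1}\ge h_n-L\delta_n+\alpha_n\bigl(E_n+\rho(\cos l_n-ac_n')+o(1)\bigr)\tag{4.2}$$

*for all large $n$. Then $x_n\to p$.*

*Proof.* Suppose that $\gamma=\liminf_nc_n<1$. We have $\gamma\ge\cos r>0$. Put

$$\omega=\arccos(a\gamma)\in\,]0,\pi/2[,\qquad\theta=\frac{\gamma g(\omega)}\rho,\qquad e_n=(1-\theta)c_n+\theta h_n.$$

Then $\theta(L+1)\le1/2$ and $e_n-c_n\to0$. Combining (4.1) and (4.2), we get

$$e_{n+1}\ge e_n+\delta_n/2+\alpha_n\bigl(Q(l_n,c_n')+o(1)\bigr),$$

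where

$$Q(l,s)=g(l)(a-s\cos l)+\gamma g(\omega)(\cos l-as).$$

On $[0,2r]\times[0,1]$, the function $Q$ is bounded and uniformly Lipschitz in $s$. Since $\alpha_n\to0$, the term $\delta_n/2$ absorbs the cost of replacing $c_n'$ by $c_n$. Thus, for large $n$,

$$e_{n+1}\ge e_n+\alpha_n\bigl(Q(l_n,c_n)+o(1)\bigr).$$

As $g$ is nondecreasing and $\cos$ is decreasing,

$$Q(l,\gamma)=a(1-\gamma^2)g(l)+\gamma\bigl(g(\omega)-g(l)\bigr)(\cos l-\cos\omega)\ge a(1-\gamma^2)>0.$$

Choose $\eta>0$ such that $Q(l,s)\ge2\eta$ whenever $|s-\gamma|\le3\eta$. For all large $n$, we then have $e_{n+1}\ge e_n-\eta$, and

$$e_n\le\gamma+2\eta\quad\Longrightarrow\quad e_{n+1}\ge e_n+\eta\alpha_n.$$

Since $\sum_n\alpha_n=\infty$, some such $n$ satisfies $e_n>\gamma+2\eta$. By induction, all later terms are at least $\gamma+\eta$. This contradicts $\liminf_ne_n=\gamma$. □

If $u=p$, then $a=1$ and $\cos l_n=c_n'$. The lemma applies with $h_n=c_n$, so $x_n\to p$ for every scheme. We may therefore assume $u\ne p$ in the proofs below.

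**Theorem 4.2.** *For a Halpern type scheme, the following are equivalent.*

(i) *It converges on every complete* CAT(−1) *space in the standard interpretation.*

(ii) *It converges on every complete* CAT(0) *space in the standard interpretation.*

(iii) *In every spherical interpretation, it converges on every complete* CAT(1) *space, under the distance conditions* (2.7).

(iv) *For some spherical interpretation and some $\varepsilon\in\,]0,1]$, it converges on every complete* CAT(1) *space of diameter at most $\varepsilon$.*

*Proof.* The implications (ii)⇒(i) and (iii)⇒(iv) are immediate.

For (iii)⇒(ii), restrict the data to a closed ball about $P_Fu$ containing $u$ and $x_1$. Multiply the metric by a small $\mu>0$ and the functions by $\mu^2$. This does not change the standard interpretation, and the ball becomes a CAT(1) space of diameter at most $1$. Now apply (iii) with $\varphi(t)=t^2$ and canonical combinations.

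It remains to derive (iii) from either (i) or (iv). Fix a spherical interpretation, and let $\{x_n\}$ be as at the beginning of this section. We construct a sequence $\{h_n\}$ satisfying the hypotheses of Lemma 4.1.

*Step 1: a distant anchor.* Let $Y=C_{-1}X$ carry the lifted data, and let $v=[R,u]$ with $R\ge1$. By (3.1), the point of $\hat F$ nearest to $v$ is $q=[s,p]$, where $\tanh s=a\tanh R$. For $D=d(v,q)>0$, the same formula gives

$$\cosh D\cosh s=\cosh R,\qquad\cosh D\sinh s=a\sinh R.\tag{4.3}$$

In particular $D\le R$, and the triangle inequality gives $D\ge R-s$.

As $R$ ranges over $[1,\infty[$, the number $s$ stays in a compact subinterval of $]0,\infty[$, because $0<a<1$. Hence there is $M$, independent of $R$, with

$$M\ge\frac{\sinh(\sigma+s+1)}{\sinh s}.$$

Put $L=MC$, with $C$ from Lemma 3.3, and fix $R$ so large that

$$\frac{R-s}{2\sinh s}\ge4(L+1).\tag{4.4}$$

*Step 2: a convergent sequence in the cone.* We claim that there are $y_n,w_n\in Y$ converging to $q$, real numbers $b_n\to0$, and $\tau\ge1/2$ such that

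$$y_{n+1}=\beta_nv\oplus(1-\beta_n)w_n,\qquad\beta_n=(\tau+o(1))\alpha_n,$$

$$d(w_n,\hat U_ny_n)\le b_n-b_{n+1}+o(\alpha_n).\tag{4.5}$$

Under (i), run the scheme on $Y$ with anchor $v$, and take $w_n=\hat U_ny_n$, $b_n=0$ and $\tau=1$.

Under (iv), restrict the lifted data to the closed ball of radius $D$ about $q$. Rescale as above, so that the metric $d'=\mu d$ has diameter at most $\varepsilon$. Let $U_n'$ be the interpretation of the terms given by (iv). Run this interpretation with anchor $v$ and $y_1=v$, and put $w_n=U_n'y_n$. Then $y_n\to q$ and $w_n\to q$.

If its anchor step is canonical, then $\beta_n=\alpha_n$. Otherwise, (2.3) gives the required form of $\beta_n$ with $\tau=\sin(\mu D)/(\mu D)\ge1/2$. The second assertion of Lemma 3.3 provides $C'$ such that

$$d(w_n,\hat U_ny_n)\le C'\bigl(\cos d'(w_n,q)-\cos d'(y_n,q)\bigr).$$

The points $w_n$ and $y_{n+1}$ tend to $q$ and are at distance $O(\alpha_n)$ from each other. Hence $\cos d'(w_n,q)=\cos d'(y_{n+1},q)+o(\alpha_n)$, and (4.5) holds with $b_n=C'(1-\cos d'(y_n,q))$.

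*Step 3: comparison.* For $x\in X$ and $y\in Y$, define

$$H(x,y)=\frac{\cosh\sigma\cosh s-\cosh d(\iota x,y)}{\sinh s},\qquad h_n=H(x_n,y_n)-Mb_n.$$

By (3.1), $H(x,q)=c(x)$. Therefore $h_n-c_n\to0$. We pass from $(x_n,y_n)$ to $(x_{n+1},y_{n+1})$ in three moves.

First, Lemma 3.3 and nonexpansiveness of $\hat U_n$ give

$$d(\iota z_n,w_n)\le d(\iota x_n,y_n)+C\delta_n+d(\hat U_ny_n,w_n).$$

For large $n$, both $d(\iota z_n,w_n)$ and $d(\iota x_n,y_n)$ are at most $\sigma+s+1$. By the choice of $M$ and (4.5),

$$H(z_n,w_n)-Mb_{n+1}\ge h_n-L\delta_n+o(\alpha_n).\tag{4.6}$$

Secondly, write $w_n=[t_n,p_n]$, so that $t_n\to s$ and $p_n\to p$. The triangle $u,z_n,p_n$ has perimeter at most $4r+o(1)$, which is eventually less than $2\pi$. By (3.1) and Lemma 2.1(a),

$$\begin{aligned}H(x_{n+1},w_n)-H(z_n,w_n)&=\frac{\sinh t_n}{\sinh s}\bigl(\cos d(x_{n+1},p_n)-\cos d(z_n,p_n)\bigr)\\&\ge\alpha_n(E_n+o(1)).\end{aligned}\tag{4.7}$$

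Thirdly, expand (2.2) to first order in $\beta_n$ and use $w_n\to q$. Uniformly in $x\in X$,

$$\begin{aligned}&\cosh d(\iota x,y_{n+1})-\cosh d(\iota x,w_n)\\&\qquad\le\frac{\beta_nD}{\sinh D}\bigl(\cosh d(\iota x,v)-\cosh D\cosh d(\iota x,q)\bigr)+o(\alpha_n).\end{aligned}$$

By (3.1) and (4.3), the expression in parentheses equals $-\sinh R\,(\cos d(x,u)-ac(x))$. Take $x=x_{n+1}$. Since $d(x_{n+1},z_n)\to0$, we obtain

$$H(x_{n+1},y_{n+1})-H(x_{n+1},w_n)\ge\alpha_n\bigl(\rho(\cos l_n-ac_n')+o(1)\bigr),\tag{4.8}$$

where, by (4.4),

$$\rho=\frac{\tau D\sinh R}{\sinh D\sinh s}\ge\frac{R-s}{2\sinh s}\ge4(L+1).$$

Adding (4.6), (4.7) and (4.8) gives (4.2). Lemma 4.1 now shows that $x_n\to p$. □

Other curvature bounds reduce to $-1$, $0$ or $1$ by rescaling. The implication (iv)⇒(iii) also shows that, for these schemes, a CAT(1) theorem proved under a diameter restriction remains true under (2.7) alone.

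We record three applications.

**Corollary 4.3.** *Let $X$ be a complete* CAT(1) *space with data and points $u,x_1$ satisfying* (2.7). *Let $\alpha_n\in\,]0,1[$, $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$. In every spherical interpretation, the sequence* (2.6) *converges to $P_Fu$ in each of the following cases.*

(a) *$F=\operatorname{Min}f$, $U_n=R_{\lambda_nf}$ and $\inf_n\lambda_n>0$.*

(b) *$F=\operatorname{Fix}T$, $U_n=T$, and either $\sum_n|\alpha_{n+1}-\alpha_n|<\infty$ or $\alpha_n/\alpha_{n+1}\to1$.*

(c) *$F=\operatorname{Fix}T_1\cap\operatorname{Fix}T_2$, $U_1=T_1$, and $U_n=T_1(t_n\mathrm{Id}\oplus(1-t_n)T_2)$ for $n\ge2$, where $\{t_n\}$ lies in a compact subinterval of $]0,1[$ and $\sum_n(|\alpha_{n+1}-\alpha_n|+|t_{n+1}-t_n|)<\infty$.*

*Proof.* Under these parameter conditions, the three schemes converge on every complete CAT(0) space. This is due to Kimura and Kohsaka [10] for (a), to Saejung [16] for (b), and to Dinis and Pinto [5] for (c), which is the alternating Halpern–Mann iteration. Apply Theorem 4.2. □

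Part (a) removes both admissibility and the condition $\sum_n\alpha_n^2=\infty$ from Theorem 1.1, in favour of (2.7) and $\sum_n\alpha_n=\infty$. The coefficients produced in [17, Theorem 3.2] tend to zero and satisfy $\sum_n(\alpha_n^2+\alpha_n)=\infty$. Hence (a) contains that theorem and its canonical version, and answers the question in [17].

For the sphere itself, it is enough to know convergence on Hilbert spaces.

**Theorem 4.4.** *Suppose that a Halpern type scheme converges on every real Hilbert space in the standard interpretation. Then, in every spherical interpretation and under* (2.7), *it converges on every closed convex subset $X$ of the unit sphere of a real Hilbert space $\mathcal H$.*

*Proof.* Assume (2.8) and $u\ne p$; in particular, $I$ and $J$ are not both empty. Identify $Y=C_0X$ with the closed convex cone $\{sx\mid s\ge0,\ x\in X\}$, so that $\iota$ is the inclusion. Extend $\hat T_i$ to $\mathcal H$ as $\hat T_iP_Y$, and extend $\hat f_j$ by $\infty$. The solution set is still $\hat F$, and the terms are unchanged on $Y$.

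The point of the convex cone $\hat F$ nearest to $u$ is $ap$. Thus $\langle u-ap,y\rangle\le0$ for $y\in\hat F$, with equality at $y=p$. Put $L=2C$, with $C$ from Lemma 3.3, and $\rho=4(L+1)$. Then $p$ is the point of $\hat F$ nearest to

$$v=p+\rho(u-ap).$$

Run the scheme on $\mathcal H$ with anchor $v$. We obtain $y_n\to p$ and $w_n=\hat U_ny_n\to p$.

Put $h_n=1-\|x_n-y_n\|^2/2$, so that $h_n-c_n\to0$. Lemma 3.3 gives $\|z_n-w_n\|\le\|x_n-y_n\|+C\delta_n$. Both norms are eventually at most $2$, and hence

$$1-\|z_n-w_n\|^2/2\ge h_n-L\delta_n.$$

On the sphere, $tx\boxplus(1-t)y=Ax+By$ with $A,B$ as in (2.4). Therefore

$$x_{n+1}-y_{n+1}=z_n-w_n+\alpha_n\bigl(g(l_n)(u-(\cos l_n)z_n)-\rho(u-ap)\bigr)+o(\alpha_n).$$

The inner product of the vector in parentheses with $z_n-p$ is $-E_n-\rho(\cos l_n-ac_n')$. Expanding $h_{n+1}$ and using $w_n\to p$, we obtain (4.2). Lemma 4.1 completes the proof. □

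The constructions in both proofs send indicator functions to indicator functions. Hence both theorems remain true when specified resolvents are required, in hypothesis and conclusion, to be metric projections. For example, Bauschke [2] proved convergence on Hilbert spaces when $U_n$ runs cyclically through $N$ projections, $\alpha_n\in\,]0,1[$ and $\sum_n|\alpha_{n+N}-\alpha_n|<\infty$. By Theorem 4.4, the same holds on the sphere under (2.7).

The strict inequality $d(u,F)<\pi/2$ cannot be relaxed. Let $X$ be the set of unit vectors of $\ell^2(\mathbb Z)\times\mathbb R$ with nonnegative coordinates, and let $T$ shift the first factor. Its only fixed point is $p=(0,1)$. Take an anchor $u$ with last coordinate $0$, so that $d(u,p)=\pi/2$, and let $\alpha_n=1/(n+1)$. Since $X$ has diameter $\pi/2$, each anchor step multiplies the last coordinate by a number less than $1$. Thus the scheme of Corollary 4.3(b) does not converge to $p$ from any initial point.

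Our comparison needs the mappings $T_i$ to be nonexpansive. We do not know whether Theorem 4.2 remains true for data which are only quasinonexpansive and $\Delta$-demiclosed, as in [7].

## References

[1] M. Bačák, *Convex analysis and optimization in Hadamard spaces*, De Gruyter, Berlin, 2014.

[2] H. H. Bauschke, *The approximation of fixed points of compositions of nonexpansive mappings in Hilbert space*, J. Math. Anal. Appl. **202** (1996), 150–159.

[3] M. R. Bridson and A. Haefliger, *Metric spaces of non-positive curvature*, Springer, Berlin, 1999.

[4] H. Cheval, U. Kohlenbach, and L. Leuştean, *On modified Halpern and Tikhonov–Mann iterations*, arXiv:2203.11003.

[5] B. Dinis and P. Pinto, *Strong convergence for the alternating Halpern–Mann iteration in* CAT(0) *spaces*, SIAM J. Optim. **33** (2023); arXiv:2112.14525.

[6] R. Espínola García and D. Tingley, *Uniformly Lipschitzian mappings on* CAT(κ) *spaces via the Euclidean cone*, arXiv:2612.17037.

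[7] T. Ezawa and Y. Kimura, *Halpern iteration for a finite family of quasinonexpansive mappings on a complete geodesic space with curvature bounded above by one*, arXiv:1911.07064.

[8] B. Halpern, *Fixed points of nonexpanding maps*, Bull. Amer. Math. Soc. **73** (1967), 957–961.

[9] Y. Kimura and F. Kohsaka, *Spherical nonspreadingness of resolvents of convex functions in geodesic spaces*, J. Fixed Point Theory Appl. **18** (2016), 93–115.

[10] ——, *Two modified proximal point algorithms for convex functions in Hadamard spaces*, Linear Nonlinear Anal. **2** (2016), 69–86.

[11] ——, *Two modified proximal point algorithms in geodesic spaces with curvature bounded above*, Rend. Circ. Mat. Palermo, II. **68** (2019), 83–104.

[12] Y. Kimura and K. Sasaki, *A Halpern type iterative scheme for a finite number of mappings in complete geodesic spaces with curvature bounded above*, Numer. Funct. Anal. Optim. (2021).

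[13] Y. Kimura and K. Satô, *Halpern iteration for strongly quasinonexpansive mappings on a geodesic space with curvature bounded above by one*, Fixed Point Theory Appl. **2013** (2013), Article 7.

[14] L. Leuştean and A. Nicolae, *Effective results on nonlinear ergodic averages in* CAT(κ) *spaces*, arXiv:1305.5916.

[15] B. Piątek, *Halpern iteration in* CAT(κ) *spaces*, Acta Math. Sin. (Engl. Ser.) **27** (2011), 635–646.

[16] S. Saejung, *Halpern's iteration in* CAT(0) *spaces*, Fixed Point Theory Appl. **2010** (2010), Article 471781.

[17] S. Sudo, *A Halpern type proximal point algorithm for a convex function on a geodesic space*, RIMS Kôkyûroku **2274**.

[18] R. Wittmann, *Approximation of fixed points of nonexpansive mappings*, Arch. Math. **58** (1992), 486–491.
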